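Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# Wedge Bounds for Learning from Nonmonotone Data

Vorontsov's bound on the complete cross-validation error of monotone classifiers is strengthened. If the best monotone classifier has error frequency $\delta$, that bound is never below $2\delta$ and may equal 1 for arbitrarily small $\delta$. Under the same hypotheses, we obtain a bound with leading term $\delta$, in which each object contributes the inverse square root of its rescaled wedge size. It follows from an inequality for arbitrary learning methods that contains no growth function. A second bound is no larger than Vorontsov's on every data set. When the testing set is at least as large as the training set, the resulting worst-case excess error is optimal among all methods up to a logarithm, for every partial order and every noise level.

Let $X^L$ be a set of $L=l+k$ distinct objects with outputs $y(x)$, where $l,k\ge1$. We write $I(x,a)=1$ if an algorithm $a$ errs on $x$ and $I(x,a)=0$ otherwise. The mean of $I(x,a)$ over $x\in S$ is denoted by $\nu(a,S)$. A learning method $\mu$ produces an algorithm $\mu(X^l)$ from a training set and its outputs. The symbols $\mathrm E$ and $\mathrm P$ denote the average and the fraction over all $C_L^l$ partitions of $X^L$ into a training set $X^l$ and a testing set $X^k$. A condition in square brackets stands for its indicator. As in [1], we study the functionals

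$$Q_c=\mathrm E\,\nu(\mu(X^l),X^k),\qquad Q_{\nu,\varepsilon}=\mathrm P\{G(\mu(X^l))>\varepsilon\},$$

where $G(a)=\nu(a,X^k)-\nu(a,X^l)$. Throughout,

$$m=\frac{lk}{L},\qquad \theta=\frac mL\le\frac14 .$$

Note that $m$ lies between $\frac12\min\{l,k\}$ and $\min\{l,k\}$.

In the monotone problem, $X^L$ carries a partial order $<$, the outputs are 0 and 1, and $A$ is the set of all monotone classifiers. The nonmonotonicity degree is $\delta=\min_{a\in A}\nu(a,X^L)$. The wedge $W(x)$ is $\{z>x: y(z)=0\}$ if $y(x)=0$ and $\{z<x:y(z)=1\}$ if $y(x)=1$. We call $\mu$ *minimizing* if $\mu(X^l)$ always minimizes $\nu(a,X^l)$ over $A$; ties may be broken arbitrarily. With its hypergeometric sums written as probabilities, Theorem 3 of [1] states that a minimizing method satisfies

$$Q_c\le\frac1L\sum_{x\in X^L}\mathrm P\{|W(x)\cap X^l|\le\delta L\mid x\in X^k\}.\tag{1}$$

This bound charges all $\delta L$ errors to every wedge, so each object with $|W(x)|\le\delta L$ contributes a term equal to 1. Constant classifiers are monotone, so each class contains at least $\delta L$ objects. Ordering a class by a linear extension shows that at least $\delta L$ of its objects have $|W(x)|<\delta L$. Hence the right-hand side of (1) is always at least $2\delta$. On $h$ mutually incomparable chains of equal length, it equals 1 as soon as $\delta\ge1/h$, however long the chains are.

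We overcome this by attaching wedges to the algorithm as well as to the data. The construction applies to any learning problem.

**Definition 1.** A partial order $\prec$ on $X^L$ is consistent with an algorithm $a$ if $x\prec z$ and $I(x,a)=1$ imply $I(z,a)=1$. The wedge of $x$ relative to $a$ is

$$W(x,a)=\begin{cases}\{z\succ x: I(z,a)=0\},& I(x,a)=0,\\ \{z\prec x: I(z,a)=1\},& I(x,a)=1.\end{cases}$$

Its cardinality is denoted by $w(x,a)$.

In the monotone problem, we always take $x\prec z$ to mean $z\in W(x)$. This order is consistent with every $a\in A$. If $a$ is right on $x$, then $W(x,a)$ is $W(x)$ with the errors of $a$ removed.

**Definition 2.** For $0\le\gamma\le1$, the wedge functional of $a$ is

$$\Psi_\gamma(a)=\int_0^1\Phi(a,\max\{s,\gamma\})\,ds,\qquad \Phi(a,s)=\frac1L\sum_{x\in X^L}e^{-\theta s^2w(x,a)} .$$

An object with $w(x,a)=w$ contributes at most $\min\{e^{-\gamma^2\theta w},(\theta w)^{-1/2}\}/L$ to $\Psi_\gamma(a)$.

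**Theorem 1.** *Fix a partial order on $X^L$, and let $a$ range over any nonempty family of algorithms consistent with it. Then, for $0<\gamma\le1$,*

$$\mathrm E\max_a\exp\Big\{\gamma m\big(G(a)-1.5\gamma\,\nu(a,X^L)-3.2\,\Psi_\gamma(a)\big)\Big\}\le1.\tag{2}$$

The proof is a chaining argument along a tree of queries. Querying in random order while discarding objects whose values are already implied is Tao's active learning procedure [2]. Here it is used only in the analysis. Exponents that increase along a tree are familiar from the generalized random energy model [3].

**Proof.** Put $\xi_x=[x\in X^k]-k/L$. Then

$$mG(a)=\sum_x\xi_xI(x,a),\qquad \mathrm E\xi_x=0,\qquad \mathrm E\xi_x^2=\mathrm E\xi_x^+=\theta,$$

where $t^+=\max\{t,0\}$. Let $\alpha=e-2$. We have $e^t\le1+t+\alpha t^2$ for $|t|\le1$, and $e^t\le1+(1+\alpha)t$ for $0\le t\le1$. Therefore

$$\mathrm Ee^{\lambda\xi_x}\le e^{\alpha\theta\lambda^2}\quad(0\le\lambda\le1),\qquad \mathrm Ee^{\xi_x^+}\le e^{(1+\alpha)\theta}.\tag{3}$$

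The indicators of a uniformly chosen subset of fixed size are negatively associated [4]. This means that $\mathrm EF_1F_2\le\mathrm EF_1\,\mathrm EF_2$ whenever $F_1$ and $F_2$ are nondecreasing functions of disjoint groups of the variables $\xi_x$.

*Step 1: the tree.* Fix distinct positive numbers $\Lambda_x$, $x\in X^L$. A query at $x$ returns $I(x,a)$. The answer 1 *settles* all $z\succeq x$ as errors, and the answer 0 settles all $z\preceq x$ as nonerrors. Queries are made in two stages, and each query has a level.

1. While some objects with $\Lambda_x\le\gamma$ are unsettled, query one that is $\prec$-maximal among them, breaking ties by a fixed rule. These queries have level $\gamma$.
2. Go through the objects with $\gamma<\Lambda_x\le1$ in increasing order of $\Lambda_x$, and query each one that is still unsettled. This query has level $\Lambda_x$.

Each query is determined by the preceding answers. We thus obtain a tree in which every node has at most two children and the levels do not decrease along any path. On the path of $a$, let $\lambda_x$ be the level of the first query that settles $x$, and let $U(a)$ be the set of objects left unsettled. Define

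$$C(a)=\sum_{\text{queries}}\frac{\ln2}{\text{level}}+\alpha\theta\sum_{x\notin U(a)}\lambda_xI(x,a)+(1+\alpha)\theta\,|U(a)|.\tag{4}$$

*Step 2: a bound for a fixed tree.* We claim that

$$\mathrm E\max_a e^{\gamma(mG(a)-C(a))}\le1.\tag{5}$$

At a leaf $v$, put $\lambda(v)=1$ and let $Z_v$ be the sum of $\xi_x^+-(1+\alpha)\theta$ over the unsettled objects. At an internal node $v$, let $\lambda(v)$ be the level of its query and put

$$Z_v=\max_u\,(Y_u+Z_u)-\frac{\ln 2}{\lambda(v)} .$$

Here $u$ runs over the children of $v$, and $Y_u$ is the sum of $\xi_x-\alpha\theta\lambda(v)$ over the objects newly settled as errors on the way from $v$ to $u$.

We show by induction that $\mathrm Ee^{\lambda(v)Z_v}\le1$. At a leaf, this follows from (3) and negative association. For the same reasons, $\mathrm Ee^{\lambda(v)Y_u}\le1$. The function $Z_u$ is nondecreasing and involves only objects that are unsettled on arrival at $u$, so it shares no variable with $Y_u$. Since $\lambda(v)\le\lambda(u)$, negative association and Jensen's inequality give

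$$\mathrm Ee^{\lambda(v)Z_v}\le\frac12\sum_u\mathrm Ee^{\lambda(v)Y_u}\,\big(\mathrm Ee^{\lambda(u)Z_u}\big)^{\lambda(v)/\lambda(u)}\le1 .$$

At the root, $\lambda(v)\ge\gamma$. Following the path of $a$ and using $\xi_xI(x,a)\le\xi_x^+$, we also have $Z_v\ge mG(a)-C(a)$ there. One more application of Jensen's inequality proves (5).

*Step 3: a random tree.* Choose the $\Lambda_x$ independently of each other and of the partition, with $\mathrm P_\Lambda\{\Lambda_x>s\}=e^{-\theta s^2}$. Fix $a$ and $x$, and write $I=I(x,a)$. Let $\tau$ be the minimum of $\Lambda_z$ over $z\in W(x,a)$, with $\tau=\infty$ if the wedge is empty. Then $\tau$ is independent of $\Lambda_x$, and

$$\varphi(s):=\mathrm P_\Lambda\{\tau>s\}=e^{-\theta s^2w(x,a)} .$$

By transitivity, an answer that settles an object of $W(x,a)$ also settles $x$. We use this to estimate the three contributions of $x$ to (4).

Suppose that $x$ is queried in the first stage and $I=0$. By maximality, any $z\in W(x,a)$ with $\Lambda_z\le\gamma$ would already be settled, and then so would $x$. Hence $\tau>\gamma$. Since $\mathrm P_\Lambda\{\Lambda_x\le\gamma\}\le\theta\gamma^2$, the expected cost of a first-stage query at $x$ is at most

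$$\theta\gamma\,(I+\varphi(\gamma))\ln2 .$$

A second-stage query at $x$ requires $\tau>\Lambda_x$. The density of $\Lambda_x$ at $s$ is at most $2\theta s$, so the expected cost of such a query is at most

$$2\theta\ln2\int_\gamma^1\varphi(s)\,ds .$$

Finally, if $\tau\le1$, then $x$ is settled and $\lambda_x\le\max\{\gamma,\tau\}$. If $\tau>1$, then $x$ adds at most $(1+\alpha)\theta$ to the last two terms of (4). In both cases, it adds at most

$$\alpha\theta\gamma I+\alpha\theta(\min\{\tau,1\}-\gamma)^++(1+\alpha\gamma)\theta\,[\tau>1].$$

The expectation of this expression is $\alpha\theta\gamma I+\alpha\theta\int_\gamma^1\varphi+(1+\alpha\gamma)\theta\varphi(1)$.

Put $\psi=\gamma\varphi(\gamma)+\int_\gamma^1\varphi$. Since $\varphi(1)\le\varphi(\gamma)$ and $\varphi(1)\le\psi$, the three contributions total at most

$$\theta\big((\ln2+\alpha)\gamma I+(2\ln2+\alpha+1)\psi\big)\le\theta(1.5\gamma I+3.2\psi).$$

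Summing over $x$ gives $\mathrm E_\Lambda C(a)\le m(1.5\gamma\,\nu(a,X^L)+3.2\Psi_\gamma(a))$. The left-hand side of (5) is convex in the vector of costs $C(a)$, so averaging (5) over $\Lambda$ yields (2). ∎

**Corollary 1.** *Let all the algorithms $a=\mu(X^l)$ be consistent with one partial order. Then, for $0\le\gamma\le1$,*

$$\mathrm E\,G(a)\le1.5\gamma\,\mathrm E\,\nu(a,X^L)+3.2\,\mathrm E\,\Psi_\gamma(a).\tag{6}$$

*If the training error frequency never exceeds $\sigma$, then, for $\varepsilon>0$ and $\gamma=\varepsilon/(3\sigma+3\varepsilon)$,*

$$Q_{\nu,\varepsilon}\le\max_{X^l}e^{3.2\gamma m\Psi_\gamma(\mu(X^l))}\cdot\exp\Big(-\frac{m\varepsilon^2}{6(\sigma+\varepsilon)}\Big).\tag{7}$$

**Proof.** Bound (6) follows from (2) by Jensen's inequality, and for $\gamma=0$ by continuity. If $G(a)>\varepsilon$, then $\nu(a,X^L)\le\sigma+G(a)$, whence $G(a)-1.5\gamma\,\nu(a,X^L)>\varepsilon/2$. Markov's inequality now gives (7). ∎

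The first factor in (7) takes the place of the local growth function in Theorem 2 of [1]. It involves the wedges of one algorithm at a time rather than the number of algorithms. It is useful when the order has many comparable pairs, and we do not claim that (7) is the better bound for every method.

From now on, we consider the monotone problem. The main result is as follows.

**Theorem 2.** *For every $X^L$, every minimizing method, and $0\le\gamma\le\frac13$,*

$$Q_c\le(1+3\gamma)\delta+6.4\,\mathrm E\,\Psi_\gamma(\mu(X^l)).\tag{8}$$

*In particular,*

$$Q_c\le\delta+\frac{6.4}{L}\,\mathrm E\sum_{x\in X^L}\min\Big\{1,\frac1{\sqrt{\theta\,w(x,\mu(X^l))}}\Big\}.$$

*Moreover, the following bound depends on the data alone:*

$$Q_c\le(1+6\gamma)\delta+\max_{a\in A}\big\{13\,\Psi_\gamma(a)-(\nu(a,X^L)-\delta)\big\}.\tag{9}$$

**Proof.** Let $a=\mu(X^l)$ and $\bar\nu=\mathrm E\,\nu(a,X^L)$. Comparison with a classifier that is optimal on $X^L$ gives $\mathrm E\,\nu(a,X^l)\le\delta\le\bar\nu$. Since $L\bar\nu=l\,\mathrm E\,\nu(a,X^l)+kQ_c$, it follows that $\bar\nu\le Q_c$. By (6),

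$$Q_c-\delta\le1.5\gamma Q_c+3.2\,\mathrm E\Psi_\gamma(a)\le1.5\gamma\delta+\tfrac12(Q_c-\delta)+3.2\,\mathrm E\Psi_\gamma(a).$$

This is (8), and the second bound follows by taking $\gamma=0$. Doubling the bound on $Q_c-\delta$ and using $\bar\nu\le Q_c$, we get

$$(Q_c-\delta)+(\bar\nu-\delta)\le6\gamma\delta+12.8\,\mathrm E\Psi_\gamma(a),$$

which implies (9). ∎

Bound (9) is localized: a classifier affects it only if its excess error is at most 13 times its wedge functional.

Because of its constants, Theorem 2 need not improve on (1) when $m$ is small or the data are monotone. The next bound covers these cases. A *conflict* is a pair $x<z$ with $y(x)=1$ and $y(z)=0$. Number the objects according to a linear extension of $\prec$. For $T\subseteq X^L$, consider the largest families of disjoint conflicts in $T$, and choose one whose objects have the greatest sum of numbers. Let $D(T)$ be the set of these objects. Let $h$ be the width of $X^L$, that is, the size of its largest antichain.

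**Theorem 3.** *For every minimizing method,*

$$Q_c\le\frac1{C_L^{l+1}}\sum_{|T|=l+1}\frac1{l+1}\sum_{x\in T}\big[W(x)\cap T\subseteq D(T)\big].\tag{10}$$

*The right-hand side of (10) exceeds neither that of (1) nor $2\delta+\dfrac{2h}{l+1}$.*

**Proof.** The errors of a monotone classifier meet every conflict. Conversely, the outputs on a set without conflicts extend to a monotone classifier. By König's theorem, the least number of errors on a set therefore equals the largest number of disjoint conflicts in it. This observation is standard in monotonicity testing [5].

The value $Q_c$ is the fraction of pairs $(T,x)$, with $|T|=l+1$ and $x\in T$, for which $\mu(T\setminus\{x\})$ errs on $x$. Suppose that some $z\in W(x)\cap T$ lies outside $D(T)$. Then $x\notin D(T)$, since otherwise replacing $x$ by $z$ in its conflict would increase the sum of numbers. The chosen family is thus also a largest one in $T\setminus\{x\}$. Consequently, $\mu(T\setminus\{x\})$ makes one training error in each of its conflicts and no others. It is right on $z$ and hence on $x$. This proves (10).

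A wedge lies within one class, and $D(T)$ contains at most $\delta L$ objects of each class. The inclusion in (10) therefore implies $|W(x)\cap T|\le\delta L$. For a given $x$, the set $T\setminus\{x\}$ runs over all $l$-subsets of $X^L\setminus\{x\}$. This gives the comparison with (1).

Next, $|D(T)|$ is at most twice the number of errors made on $T$ by a classifier optimal on $X^L$. Its average is thus at most $2\delta(l+1)$. The objects outside $D(T)$ that are counted in (10) form an antichain within each class, so there are at most $2h$ of them. ∎

**Corollary 2.** *For all $l$ and $k$, every minimizing method satisfies*

$$Q_c\le\delta+\min\Big\{\delta,\ 28\sqrt{\frac{\delta h}{m}}\Big\}+\frac{2h}{l+1}.\tag{11}$$

**Proof.** Given $a\in A$, divide $X^L$ into four *cells* according to the values of $y(x)$ and $a(x)$. The wedge $W(x,a)$ consists of all objects of the same cell that are below $x$ if $a(x)=1$, and above $x$ if $a(x)=0$. Objects of one cell with equal $w(x,a)$ therefore form an antichain. For $0<s\le1$ and $\gamma>0$, we obtain

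$$\Phi(a,s)\le\frac{4h}L\Big(1+\frac1{\theta s^2}\Big)\le\frac{5h}{ms^2},\qquad\Psi_\gamma(a)\le\frac{10h}{m\gamma}.$$

If $28\sqrt{\delta h/m}<\delta$, apply (8) with $\gamma=5\sqrt{h/(m\delta)}<\frac13$. Otherwise, apply Theorem 3. ∎

For the $h$ chains on which (1) equals 1, bound (11) tends to $\delta$ as $m\to\infty$. For $k=1$, the term $2\delta$ cannot be reduced. On a chain of even length with outputs $1,0,1,0,\ldots$, we have $\delta=\frac12$. The method that returns the majority output of the training set is minimizing there, and its $Q_c$ equals 1.

The width is often too coarse a description of an order. We now show that wedges give a nearly optimal bound for every order.

**Definition 3.** Let $K(t)$ be the largest cardinality of a set $U\subseteq X^L$ such that $|\{z\in U:z\le x\}|\le t$ for all $x\in U$, or $|\{z\in U:z\ge x\}|\le t$ for all $x\in U$. Put

$$\kappa(s)=\frac1LK\Big(\frac1{\theta s^2}\Big),\qquad B(\rho)=\kappa(1)+\int_0^1\min\{\rho,\kappa(s)\}\,ds .$$

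Thus $K(t)=0$ for $t<1$, $K(1)=h$, and $\kappa$ is nonincreasing. For $0\le\rho\le\frac12$, let

$$R(\rho)=\min_\mu\ \max_{y:\ \delta\le\rho}\,(Q_c-\delta).$$

The minimum is over all methods, including those that know the ordered set $X^L$ in advance and return nonmonotone algorithms.

**Theorem 4.** *There is an absolute constant $c$ such that the following holds for every partially ordered set $X^L$. Every minimizing method satisfies*

$$Q_c\le\delta+cB(\delta).\tag{12}$$

*Conversely, if $l\le k$ and $0\le\rho\le\frac12$, then*

$$B(\rho)\le cR(\rho)\ln L.\tag{13}$$

*If $X^L$ is a union of mutually incomparable chains of arbitrary lengths, the factor $\ln L$ can be omitted.*

We need two lemmas. Disjoint sets are called *blocks* if objects from different sets are incomparable. Let $\beta(t)$ be the largest total size of a system of blocks, each of size at most $t$.

**Lemma 1.** *For $t\ge1$ and every integer $j\ge1$,*

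$$K(t)\le2K(t/2^j)+16j\,\beta(2t).$$

**Proof.** Let $U$ attain $K(t)$. Reversing the order if necessary, assume that it satisfies the first condition in Definition 3. There are at most $t|U|$ pairs $z\le x$ in $U$. Hence the set $V$ of those $z\in U$ with $|\{x\in U:x\ge z\}|\le2t$ contains at least half of $U$.

For $x\in V$, let $d(x)=|\{z\in V:z\le x\}|$. At most $K(t/2^j)$ objects have $d(x)\le t/2^j$. The others fall into $j$ groups of the form $u/2<d(x)\le u$.

Fix a nonempty group, and mark each object of $V$ independently with probability $1/(2u)$. An object $x$ of the group has exactly one marked $z\le x$ with probability

$$\frac{d(x)}{2u}\Big(1-\frac1{2u}\Big)^{d(x)-1}\ge\frac18 .$$

Sort such objects according to their marked $z$. Comparable objects have the same $z$, and each $z$ serves at most $2t$ objects. The resulting sets are thus blocks of size at most $2t$. It follows that the group has at most $8\beta(2t)$ objects. ∎

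The second lemma uses the standard random-label argument (see, e.g., [6]). For a related use of antichains in isotonic regression, see [7].

**Lemma 2.** *Let $l\le k$, and let $X^L$ contain blocks of sizes $n_1,\ldots,n_r$. Then*

$$R(\rho)\ge\frac1{64L}\sum_j\min\{n_j,1/\theta\}.\tag{14}$$

*If, in addition, $\sum_jn_j\le\rho L$, then*

$$R(\rho)\ge\frac1{16L}\sum_jn_j\min\{1,(\theta n_j)^{-1/2}\}.\tag{15}$$

**Proof.** Add to each block all objects lying between two of its members. The enlarged sets are still blocks, and they are order-convex. Deleting maximal objects one at a time preserves convexity. We may therefore assume that the blocks are convex and have the original sizes, or any prescribed smaller sizes. Their union $H$ is also convex.

Outside $H$, put $y(x)=1$ if $x$ is above some object of $H$, and $y(x)=0$ otherwise. Give block $j$ an independent fair bit $b_j$. By convexity of $H$, the classifier equal to $b_j$ on block $j$ and to $y$ outside $H$ is monotone.

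Let the outputs in block $j$ equal $b_j$ independently with probability $(1+s_j)/2$, where $0<s_j\le1$ and

$$s_j^2\,\frac{(n_j-1)l}{L-1}\le\frac12.\tag{16}$$

Then $\delta\le|H|/L$ always, and the mean of $\delta$ is at most $\sum_jn_j(1-s_j)/(2L)$. If all $s_j=1$, then $\delta=0$.

Fix a partition and a testing object $x$ in block $j$. Suppose that the block contains $n$ training objects, and let $P_0,P_1$ be the distributions of their outputs for $b_j=0,1$. The other training outputs carry no information about $b_j$. Hence the prediction at $x$ differs from $b_j$ with probability

$$p\ge\frac12\sum\min\{P_0,P_1\}\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\frac{(1-s_j^2)^n}4\ge\frac{1-ns_j^2}4 .$$

It differs from $y(x)$ with probability $(1-s_j)/2+s_jp$. Over the partitions with $x\in X^k$, the average of $n$ is $(n_j-1)l/(L-1)$, so by (16) the average of $p$ is at least $\frac18$. Thus, for any method, the mean of $Q_c-\delta$ is at least $\sum_js_jn_j/(8L)$.

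Note that $l/L\le2\theta$ because $l\le k$. For (14), reduce the block sizes to $\min\{n_j,\lceil1/(8\theta)\rceil\}$ and take $s_j=1$. Then (16) holds since $l/(L-1)\le4\theta$. For (15), take $s_j=\frac12\min\{1,(\theta n_j)^{-1/2}\}$. Then (16) holds since $(n_j-1)/(L-1)\le n_j/L$. ∎

**Proof of Theorem 4.** Let $t\ge4$ and $u\ge1$. Suppose that each object of a set $U$ has at most $ut$ objects of $U$ strictly below it. Keep each object independently with probability $1/(4u)$. By Markov's inequality, a kept object has more than $t-1$ kept objects strictly below it with probability at most $\frac13$. Discarding such objects shows that $|U|\le6uK(t)$. The same holds with the order reversed. In particular,

$$K(ut)\le6uK(t).\tag{17}$$

Apply this estimate in each of the four cells of $a\in A$, with $t=1/(\theta s^2)$ and $0<s\le1$. It gives

$$\Phi(a,s)=\frac1L\int_0^\infty|\{x:w(x,a)\le ut\}|\,e^{-u}du\le24\kappa(s)\int_0^\infty\max\{u,1\}e^{-u}du\le33\kappa(s).$$

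Let $s_0=\sup\{s\in(0,1]:\kappa(s)>\delta\}$. This number is positive, since $\kappa(s)=1$ for small $s$. Also, $s_0\delta\le B(\delta)$. Take $\gamma=s_0/3$. By (17),

$$\kappa(\gamma)\le216\,\kappa(\min\{2s_0,1\})\le216\max\{\delta,\kappa(1)\}.$$

Therefore

$$\Psi_\gamma(a)\le33\Big(s_0\kappa(\gamma)+\int_{s_0}^1\kappa(s)\,ds\Big)\le33\cdot217\,B(\delta),$$

and (8) yields (12).

To prove (13), write $R=R(\rho)$ and $b(s)=\beta(2/(\theta s^2))/L$. Bound (14) gives $1/L\le64R$ and $b(1)\le128R$. For $0<s\le1$, take blocks attaining $b(s)$ and, if necessary, discard objects until $\lfloor\rho L\rfloor$ remain. By (15),

$$s\min\{\rho,b(s)\}\le16\sqrt2\,R+1/L\le128R.$$

Splitting the integral at $s=1/L$, we get

$$\int_0^1\min\{\rho,b(s)\}\,ds\le64R+128R\ln L .$$

Since $1/\theta\le2L$, Lemma 1 with $t=1/\theta$ and $j=\lfloor\log_2t\rfloor+1$ gives

$$\kappa(1)\le16\,b(1)\log_2(4L)\le2048R\log_2(4L).$$

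With $j=4$, the same lemma gives $\kappa(s)\le2\kappa(4s)+64b(s)$. Hence $J=\int_0^1\min\{\rho,\kappa(s)\}\,ds$ satisfies

$$J\le\frac12\big(J+3\kappa(1)\big)+64\int_0^1\min\{\rho,b(s)\}\,ds .$$

The last three displays imply (13).

Finally, let $X^L$ be a union of mutually incomparable chains, and let $i(x)$ be the position of $x$ in its chain. Then $K(t)=|\{x:i(x)\le t\}|$, so $\kappa(1)\le64R$ by (14). Let $H$ consist of $\lfloor\rho L\rfloor$ objects with the smallest positions, and let $n_j$ be the sizes of its nonempty intersections with the chains. By (15),

$$J\le\frac1L+\frac1L\sum_{x\in H}\min\{1,(\theta i(x))^{-1/2}\}\le\frac1L+\frac2L\sum_jn_j\min\{1,(\theta n_j)^{-1/2}\}\le96R .$$

Thus $B(\rho)\le160R$. ∎

As an example, take the lattice $X^L=\{1,\ldots,n\}^d$ with $d\ge3$. For $1\le t\le L$, cut it into boxes of side $r=\lceil t^{1/d}\rceil$. These form at most $d(2n/r)^{d-1}$ diagonals in the direction $(1,\ldots,1)$. A set $U$ from Definition 3 has at most $r^d+t$ objects on each diagonal, so $K(t)\le2^{d+1}dL(t/L)^{1/d}$. By (12), $Q_c\le\delta+O_d(m^{-1/d})$ for arbitrary outputs. For fixed $\delta>0$, the width bound (11) gives an excess of order $m^{-1/(2d)}$ at best.

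We conclude by comparing these results with work subsequent to [1]. Exact combinatorial bounds are known for model families such as monotone and unimodal chains of algorithms [8] and for one-dimensional threshold rules [9]. For the uniform distribution on a cube, Han [10] obtained the rate in the last example from bracketing entropy. Theorems 2 and 4 need no assumption on the order or on a distribution.

For general orders, the width controls the VC-dimension [11]. For independent data, VC theory then bounds the excess error of a minimizing method by

$$O\Big(\sqrt{\delta h\ln(1/\delta)/l}+h\ln(l/h)/l\Big).$$

For general families, the factor $\ln(1/\delta)$ cannot be removed [12]. Bound (11) shows that monotone classifiers need neither logarithm when $k\ge l$. Tao [2] achieves the errors $2\delta$ and $(1+\varepsilon)\delta$ with a number of labels governed by the width, but his methods choose which objects to label. The bounds above hold for every minimizing method with a uniformly chosen training set.

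The constants have not been optimized. We have not determined the exact order of $R(\rho)$ for an arbitrary partial order, since the factor $\ln L$ remains between (12) and (13).

## REFERENCES

1. K. V. Vorontsov, Dokl. Akad. Nauk **394**, 175 (2004) [Dokl. Math. **69**, 145 (2004)].
2. Y. Tao, *Monotone Classification with Relative Approximations*, arXiv:2506.10775.
3. B. Derrida, J. Physique Lett. **46**, L401 (1985).
4. K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).
5. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, in *Proc. 34th ACM Symposium on Theory of Computing* (2002), pp. 474–483.
6. L. Devroye and G. Lugosi, Pattern Recognit. **28**, 1011 (1995).
7. Q. Han, T. Wang, S. Chatterjee, and R. J. Samworth, *Isotonic Regression in General Dimensions*, arXiv:1708.09468.
8. K. V. Vorontsov, Pattern Recognit. Image Anal. **20**, 269 (2010).
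9. Sh. Kh. Ishkina and K. V. Vorontsov, Avtomat. i Telemekh., No. 5 (2021).
10. Q. Han, *Set Structured Global Empirical Risk Minimizers Are Rate Optimal in General Dimensions*, arXiv:1905.12823.
11. J. Sill, Discrete Appl. Math. **86**, 95 (1998).
12. S. Hanneke, K. G. Larsen, and N. Zhivotovskiy, *Revisiting Agnostic PAC Learning*, in *Proc. 65th IEEE Symposium on Foundations of Computer Science* (2024).
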